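# Uniform Reconstruction of Fast Decaying Signals via Guarded Iterative Support Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative support detection (ISD), due to Wang and Yin, alternates truncated $\ell_1$ minimization with support estimation. Their recovery theorem covers one minimization, for a signal and a support estimate fixed before the Gaussian matrix is drawn. We add a simple test on the columns to ISD and prove a guarantee for the entire iteration, for all signals and initial estimates at once.

Suppose that the sorted magnitudes halve every $L$ entries. One Gaussian matrix with
$$m=k+O\big(\sqrt{kL\log(en/k)}+L^2\log n\big)$$
rows lets the method recover every such $k$-sparse signal in $\mathbb R^n$ with at most $2m/L$ linear programs. For $k\le n/100$ and $L^3\log^2n\le k$, the count is $k+o(k)$, and its second term has the optimal order among all decoders, however slow.

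**Key words.** compressed sensing, iterative support detection, truncated null space property, uniform recovery.

**AMS subject classifications.** 94A12, 60B20, 90C05.

## 1 Introduction and Contributions

Compressive sensing [2, 5] seeks a $k$-sparse vector $\bar x\in\mathbb R^n$ from $b=A\bar x\in\mathbb R^m$, where $m<n$. Distinguishing all such vectors takes $2k$ measurements when $2k\le n$. Recovering all of them by basis pursuit (BP), which minimizes $\|x\|_1$ subject to $Ax=b$, takes order $k\log(n/k)$ measurements [6]. Decay of the nonzeros does not help BP, whose success depends only on the signed support.

To exploit decay, Wang and Yin [16] proposed ISD. It repeatedly estimates a support $I$ and solves
$$\text{(Truncated BP)}\qquad \min_x\|x_T\|_1\quad\text{s.t.}\quad Ax=b,\qquad T=I^c. \tag{1}$$
Their main recovery result [16, Theorem 3.2] concerns a given $\bar x$, a given $I$ of size $d$, and a standard Gaussian $A$ (one with i.i.d. $N(0,1)$ entries). It says that (1) returns $\bar x$ with high probability if
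$$\|\bar x_T\|_0<c\,\frac{m-d}{1+\log\frac{n-d}{m-d}}. \tag{2}$$
The sets found by ISD depend on $A$, so this result cannot simply be iterated. Global convergence is left open in [16].

We measure decay as follows. Let $y_j^*$ be the $j$th largest magnitude of $y$, and let $\sigma_j(y)=\sum_{i>j}y_i^*$.

**Definition 1.** *A vector $y$ has half-life $L\in\{1,2,\dots\}$ if $\sigma_{j+L}(y)\le\frac12\sigma_j(y)$ for all $j\ge0$.*

This holds if $y^*_{j+L}\le y^*_j/2$ for all $j$. Every $L$-sparse vector has half-life $L$. A vector with $y_j^*\ge\alpha y_{j+1}^*$ for all $j$, where $\alpha>1$, has half-life $\lceil1/\log_2\alpha\rceil$.

Our main result, Theorem 3.1, concerns a variant that we call *guarded ISD*. Suppose that $A$ is standard Gaussian and
$$r:=m-k\ \ge\ C_0\big(\sqrt{kL\log(en/k)}+L^2\log n\big), \tag{3}$$
where $C_0$ is an absolute constant. Then, with high probability, guarded ISD recovers **every** $k$-sparse signal of half-life $L$. No support information is needed, and any that is supplied may depend on $A$. The theorem also bounds the error for arbitrary signals.

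Theorem 4.1 shows that no decoder can avoid the square-root term. Together, the two theorems determine the number of Gaussian measurements needed for uniform recovery of this class:
$$m=k+\Theta\big(\sqrt{kL\log(n/k)}\big)\qquad\text{when } k\le n/100\ \text{ and }\ L^3\log^2n\le k. \tag{4}$$
As a secondary result, we prove global convergence of the unmodified toll-based ISD of [16] under the truncated null space property ($t$-NSP).

Model (1) and its weighted versions are studied in [1, 10, 14]. Mansour and Saab [10] obtain order $k+s\log(en/s)$ measurements for a fixed estimate with $s$ errors, but their bound for all estimates contains a term $k\log(en/k)$. Khajehnejad, Xu, Avestimehr and Hassibi [9] strictly improve the weak threshold of BP for random signals by one reweighting step.

For decaying signals, the uniform guarantees for orthogonal matching pursuit (OMP) in [4] and [7] assume a restricted isometry of order $k+1$ and coherence below $1/k$, respectively. They therefore need at least order $k\log(n/k)$ rows. Wipf and Rao [18] allow any $k<m$ for sparse Bayesian learning, at decay rates that depend on the matrix and are not quantified. The closest count that we know is due to Wen, Zhang and Yu [17]: OMP recovers a *fixed* signal with decay ratio $\alpha$, with probability $1-\zeta$, from
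$$\Big(\sqrt k+4\sqrt{\tfrac{\alpha+1}{\alpha-1}\log(n/\zeta)}\Big)^2$$
measurements. For fixed $\alpha$, condition (3) gives a count of this form for all signals simultaneously. We know of no earlier uniform Gaussian guarantee below $2k$ at a fixed decay rate.

Section 2 describes the algorithm, and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 discusses what remains open. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Algorithmic Framework

Let $a_1,\dots,a_n$ be the columns of $A$ and $\mathcal N(A)$ its null space. Let $P_I$ be the orthogonal projector onto $\operatorname{span}\{a_i:i\in I\}^\perp$, and write $a_j^I=P_Ia_j$.

**Definition 2.** *An index $i\notin I$ is defective for $I$ if $a_i^I=0$, or if some $S\subset I^c\setminus\{i\}$ with $|S|\le7L$ satisfies*
$$\sum_{j\in S}\langle a_i^I,a_j^I\rangle^2>\frac{\|a_i^I\|_2^4}{175L}.$$

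To test an index, one sorts a row of the projected Gram matrix. Below, "largest" refers to magnitude, and ties are broken arbitrarily.

Input: $A$, $b$, positive integers $k$ and $L$, and a possibly empty set $I_0$ of size $d\le k$.

1. Set $I\leftarrow I_0$, $T_0\leftarrow I_0^c$, and $q\leftarrow\lfloor r/(60L)\rfloor$, where $r=m-k$.
2. Perform the following *cycle* $\lfloor(k-d)/(qL)\rfloor+1$ times.
   - (a) Repeat $2q$ times:
     - *Guard:* while some index is defective for $I$, add one such index to $I$.
     - *Reconstruct:* let $x$ be any solution of (1) with $T=I^c$.
     - *Detect:* add to $I$ the indices of the $7L$ largest entries of $x$ in $T$.
   - (b) *Prune:* replace $I$ by $I_0$ together with the indices of the $k-d+L$ largest entries of $x$ in $T_0$.
3. Return $x$.

As in [16], the sets $I$ are not nested, and each reconstruction updates all entries. Pruning is borrowed from CoSaMP [11], although here it occurs only after many enlargements.

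The guard never looks at $b$. It deliberately admits possibly false detections in order to remove near dependencies among the remaining columns. Its test is an $\ell_2$ version of cumulative coherence [13]. Kelner, Koehler, Meka and Rohatgi [8] also set aside coordinates involved in near dependencies, for regression with an ill-conditioned covariance.

## 3 Theoretical Analysis

Subsection 3.1 shows that the guard makes each reconstruction accurate on $T$. Subsection 3.2 shows that it adds few indices, whichever sets the algorithm visits. Subsection 3.3 controls the error on $I$, and Subsection 3.4 proves the main theorem. Subsection 3.5 treats ISD without the guard.

### 3.1 A Verifiable Truncated Null Space Condition

The following lemma uses the standard block decomposition and null space arguments; see [3, 6].

**Lemma 3.1.** *Let $T=I^c$. If no index is defective for $I$, then*
$$\|\eta_S\|_1\le\tfrac14\|\eta_T\|_1\qquad\text{for all }\eta\in\mathcal N(A),\ S\subset T,\ |S|\le7L. \tag{5}$$
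*Whenever (5) holds, every solution $x$ of (1) satisfies*
$$\|(x-\bar x)_T\|_1\le4\sigma_{7L}(\bar x_T). \tag{6}$$

*Proof.* Split $T$ into consecutive blocks $S_0,S_1,\dots$ of size $7L$ in decreasing order of $|\eta_j|$; the last block may be smaller. Then $\|\eta_{S_t}\|_2\le\|\eta_{S_{t-1}}\|_1/\sqrt{7L}$ for $t\ge1$.

Take the inner product of $\sum_{j\in T}\eta_ja_j^I=0$ with $a_i^I$, and apply Cauchy–Schwarz on each $S_t\setminus\{i\}$. For every $i\in T$, this gives
$$|\eta_i|\le\frac1{5\sqrt{7L}}\sum_t\|\eta_{S_t}\|_2\le\frac1{5\sqrt{7L}}\Big(\|\eta_{S_0}\|_2+\frac{\|\eta_T\|_1}{\sqrt{7L}}\Big).$$
Taking the $\ell_2$ norm over $i\in S_0$ yields $\sqrt{7L}\,\|\eta_{S_0}\|_2\le\frac14\|\eta_T\|_1$, which implies (5).

Now let $h=x-\bar x$, and let $S$ index the $7L$ largest entries of $\bar x_T$. Optimality gives $\|h_{T\setminus S}\|_1\le\|h_S\|_1+2\sigma_{7L}(\bar x_T)$. By (5), $\|h_T\|_1\le\frac12\|h_T\|_1+2\sigma_{7L}(\bar x_T)$. □

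### 3.2 The Number of Defective Indices

In this subsection and the next, $A$ is standard Gaussian, $m<n$, and (3) holds with $C_0$ sufficiently large. In particular, $n$ and $r/L$ are large. The number of index sets of size at most $m$ is at most
$$(en/m)^m\le(en/k)^k(en)^r. \tag{7}$$
A single defect is too likely for a union bound over these sets. Successive defects, however, are independent, so many of them together can be excluded.

**Lemma 3.2.** *With probability at least $1-e^{-r}$, the following holds. Let $I$ be any set, and let $i_1,\dots,i_t\notin I$ be distinct, with $t\le r/2$ and $|I|+t\le k+r/2$. Then fewer than $\lfloor r/4\rfloor$ of the events*
$$E_s=\big\{i_s\text{ is defective for }I\cup\{i_1,\dots,i_{s-1}\}\big\}$$
*occur.*

*Proof.* Fix $I$ and the sequence, and put $p=m-|I|$. Conditionally on $A_I$, the vectors $a_j^I$, $j\notin I$, are independent standard Gaussians in a space of dimension $p$. Condition also on $a_{i_1}^I$. For $j\notin I_1:=I\cup\{i_1\}$, write
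$$a_j^I=g_j\,\frac{a_{i_1}^I}{\|a_{i_1}^I\|_2}+a_j^{I_1}.$$
The $g_j$ are independent standard normals. They are independent of the $a_j^{I_1}$, which are independent standard Gaussians in dimension $p-1$.

The event $E_1$ depends only on $\|a_{i_1}^I\|_2$ and the $g_j$. All later events depend only on the Gram matrix of the $a_j^{I_1}$, whose law is unaffected by the conditioning. By induction, $E_1,\dots,E_t$ are independent.

Almost surely, $E_1$ requires $\sum_{j\in S}g_j^2>\|a_{i_1}^I\|_2^2/(175L)$ for some $S$ of size $7L$. The Chernoff bounds $\mathbb P(\chi_p^2\le p/2)\le e^{-p/16}$ and $\mathbb P(\chi^2_l>z)\le2^{l/2}e^{-z/4}$ give
$$\mathbb P(E_1)\le e^{-p/16}+(\sqrt2\,n)^{7L}e^{-p/(1400L)}.$$
The same estimate applies at every step, always with $p\ge r/2$. Since $r\ge C_0L^2\log n$, we get $\mathbb P(E_s)\le e^{-r/(3000L)}$.

There are at most $(2n)^r$ sequences with a marked subset of positions. Using (7) and $\lfloor r/4\rfloor\ge r/5$, the probability of failure is at most
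$$\exp\Big(k\log\frac{en}k+r\log(2en^2)-\frac{r^2}{15000L}\Big).$$
By (3), this is at most $e^{-r}$. □

### 3.3 Stability on the Detected Set

**Lemma 3.3.** *Let $\Lambda=2n^6(en/k)^{2k/r}$. With probability at least $1-2e^{-r}$,*
$$\|\eta\|_1\le\Lambda\|\eta_{I^c}\|_1\qquad\text{for all }\eta\in\mathcal N(A)\text{ and all }|I|\le k+r/2.$$

*Proof.* Put $\epsilon=n^{-4}(en/k)^{-2k/r}$. For $i\in I$, the vector $P_{I\setminus\{i\}}a_i$ is standard Gaussian in dimension at least $r/2$. Its norm is therefore below $\epsilon$ with probability at most $\epsilon^{r/2}$. By (7), the probability that this happens for some pair $(I,i)$ is at most $n(e/n)^r\le e^{-r}$. Also, $\max_j\|a_j\|_2\le n$ except with probability $n2^{m/2}e^{-n^2/4}\le e^{-r}$.

Outside these events, applying $P_{I\setminus\{i\}}$ to $A\eta=0$ gives $|\eta_i|\le(n/\epsilon)\|\eta_{I^c}\|_1$. Sum over $i\in I$ and add $\|\eta_{I^c}\|_1$. □

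### 3.4 Iterative Behavior of Guarded ISD

We track the $\ell_1$ mass of the undetected part of the signal. Two elementary facts are needed.

First, if $J$ indexes the $p$ largest entries of $x$ within a set $U$, then for every $y$,
$$\|y_{U\setminus J}\|_1\le\sigma_p(y_U)+\|(x-y)_U\|_1. \tag{8}$$
Indeed, let $S$ index the $p$ largest entries of $y_U$. Then $\|y_{U\setminus J}\|_1-\sigma_p(y_U)=\|y_{S\setminus J}\|_1-\|y_{J\setminus S}\|_1$. The last expression is nonpositive when $y$ is replaced by $x$, so (8) follows from the triangle inequality.

Second, a small undetected mass is concentrated on few entries.

**Lemma 3.4.** *Let $y$ have half-life $L$, write $\sigma_j=\sigma_j(y)$, and let $B\ge0$.*

*(a) If $\|y_T\|_1\le\sigma_j$, then $T$ contains at most $2L$ nonzero entries among the $j$ largest entries of $y$.*

*(b) If $\|y_T\|_1\le\max\{\sigma_j,B\}$, then $\sigma_{7L}(y_T)\le\max\{\sigma_{j+5L},B/16\}$.*

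*Proof.* Definition 1 gives
$$\sigma_j\le2(\sigma_j-\sigma_{j+L})\le2Ly^*_{j+1}. \tag{9}$$
This proves (a) when $\sigma_j>0$. When $\sigma_j=0$, we have $y_T=0$.

For (b), first suppose that $\|y_T\|_1\le\sigma_j$. Delete from $y_T$ the entries counted in (a) and those of ranks $j+1,\dots,j+5L$ in $y$. The remaining mass is at most $\sigma_{j+5L}$.

Otherwise $0<\|y_T\|_1\le B$. Choose $i$ with $\sigma_{i+1}<\|y_T\|_1\le\sigma_i$. The first case gives $\sigma_{7L}(y_T)\le\sigma_{i+5L}\le\sigma_{i+1}/16\le B/16$. □

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, with $m<n$, and let $k,L\ge1$ satisfy (3). With probability at least $1-3e^{-r}$, the following holds simultaneously for all $\bar x\in\mathbb R^n$ and all $I_0$ with $d=|I_0|\le k$.*

*Given $b=A\bar x$, guarded ISD solves (1) at most $2m/L$ times. Its output $x$ satisfies*
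$$\|x-\bar x\|_1\le\sigma_{k-d}(y)+n^7(en/k)^{2k/r}\,\|\bar x_{T_0}-y\|_1 \tag{10}$$
*for every $y$ of half-life $L$ supported on $T_0$. In particular, $x=\bar x$ whenever $\bar x_{T_0}$ has half-life $L$ and at most $k-d$ nonzeros.*

*Proof.* Work on the events of Lemmas 3.2 and 3.3. For large $C_0$, condition (3) gives $q\ge3$ and $\Lambda\le2^q$. The number of reconstructions is at most $2(k-d)/L+2q\le2m/L$. Put $\sigma_j=\sigma_j(y)$ and $\nu=\|\bar x_{T_0}-y\|_1$. Note that $T\subset T_0$ throughout.

*The size of $I$.* Each cycle starts with $|I|\le k+L$. Its detection steps add $14qL$ indices, and $L+14qL\le r/4$. If the guard made $\lfloor r/4\rfloor$ additions in one cycle, the sequence of all additions up to that moment would contradict Lemma 3.2. Thus $|I|\le k+r/2$ at all times, and Lemmas 3.1 and 3.3 apply to every reconstruction.

*One iteration.* Suppose that $\|y_{I^c}\|_1\le\max\{\sigma_j,B\}$. The guard preserves this inequality. By (6),
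$$\|(x-\bar x)_T\|_1\le4\sigma_{7L}(y_T)+4\nu. \tag{11}$$
After detection, (8) and Lemma 3.4(b) give
$$\|y_{I^c}\|_1\le5\sigma_{7L}(y_T)+5\nu\le\tfrac5{16}\max\{\sigma_{j+L},B\}+5\nu\le\max\{\sigma_{j+L},B/2,14\nu\}. \tag{12}$$
The last step uses $\frac5{16}+\frac5{28}<\frac12$.

*One cycle.* Suppose that a cycle starts with
$$\|y_{I^c}\|_1\le\max\{\sigma_j,36\Lambda\nu\}. \tag{13}$$
Apply (12) $2q-1$ times. Since $36\Lambda2^{1-2q}\le14$, the last reconstruction of the cycle has $\|y_T\|_1\le\max\{\sigma_{j+(2q-1)L},14\nu\}$. Lemma 3.4(b), inequality (11) and Lemma 3.3 then yield
$$\|x-\bar x\|_1\le\Lambda\big(4\sigma_{j+(2q+4)L}+8\nu\big)\le\sigma_{j+(q+2)L}+8\Lambda\nu. \tag{14}$$
If $j+qL\le k-d$, then (8) shows that after pruning,
$$\|y_{I^c}\|_1\le\sigma_{k-d+L}+\sigma_{j+(q+2)L}+9\Lambda\nu\le\tfrac34\sigma_{j+qL}+\tfrac14(36\Lambda\nu).$$
The next cycle therefore satisfies (13) with $j+qL$ in place of $j$.

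*Conclusion.* The first cycle satisfies (13) with $j=0$. By induction, the last one satisfies it with $j=qL\lfloor(k-d)/(qL)\rfloor$. For this value, $j+qL>k-d$. Hence (14) implies (10), because $n\ge16$. □

Taking $I_0=\emptyset$ gives the uniform recovery statement of Section 1. A signal of half-life $L$ that is not sparse is reconstructed with error at most $\sigma_k(\bar x)$. The sparsity need not be known, since one may use the largest $k$ allowed by (3). Apart from the linear programs, the algorithm uses polynomially many arithmetic operations.

### 3.5 ISD without the Guard

Recall that $t$-NSP$(t,s,\gamma)$ of [16] requires $\|\eta_S\|_1\le\gamma\|\eta_{T\setminus S}\|_1$ for all $\eta\in\mathcal N(A)$, all $|T|=t$, and all $S\subset T$ with $|S|\le s$. Consider the following instance of their toll-based rule. Set $I^{(0)}=\emptyset$, let $x^{(s)}$ solve (1) with $T^{(s)}=(I^{(s)})^c$, and let $I^{(s+1)}$ index the $(s+5)L$ largest entries of $x^{(s)}$.

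**Proposition 3.1.** *Let $\bar x$ have half-life $L$ and support $K$ of size $k\le n-13L$. Suppose that*
$$\|\eta_S\|_1\le\tfrac14\|\eta_{(K\cup F)^c}\|_1\qquad\text{for all }\eta\in\mathcal N(A),\ |S|\le7L,\ |F|\le6L. \tag{15}$$
*Then $x^{(s)}=\bar x$ at $s=\lceil k/L\rceil$. Condition (15) follows from $t$-NSP$(n-k-6L,7L,1/4)$.*

*Proof.* For the last assertion, apply the $t$-NSP to a set $T$ with $S\subset T\subset S\cup(K\cup F)^c$.

Write $\sigma_j=\sigma_j(\bar x)$. We show by induction that $\|\bar x_{T^{(s)}}\|_1\le\sigma_j$, where $j=sL$ and $s\le\lceil k/L\rceil$. This is clear for $s=0$. Assume it for $s$.

We have $|I^{(s)}|\le j+4L$. If $j\le k$, Lemma 3.4(a) gives $|I^{(s)}\setminus K|\le6L$. If $j>k$, the same bound follows from $K\subset I^{(s)}$ and $j<k+L$. By (15), (6) and Lemma 3.4(b), the error $h=x^{(s)}-\bar x$ satisfies $\|h_S\|_1\le\sigma_{j+5L}$ for every $|S|\le7L$. If $j\ge k$, then $h=0$ and we are done.

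Otherwise, let $M$ be the set of indices among the $j+2L$ largest entries of $\bar x$ that $I^{(s+1)}$ misses. Then $I^{(s+1)}$ contains at least $|M|$ indices of rank greater than $j+5L$ in $\bar x$. For any $M'\subset M$ with $|M'|\le L$, choose a set $F'$ of $|M'|$ such indices. The selection rule gives
$$\|\bar x_{M'}\|_1\le\|\bar x_{F'}\|_1+\|h_{M'\cup F'}\|_1\le2\sigma_{j+5L}\le\tfrac14\sigma_{j+2L}.$$
By (9), any $L$ elements of $M$ have mass at least $\frac12\sigma_{j+2L}$. Hence either $|M|<L$ or $\bar x_M=0$. In both cases, $\|\bar x_{T^{(s+1)}}\|_1\le\frac54\sigma_{j+2L}\le\sigma_{j+L}$. □

For comparison with (2), fix $\bar x$ before drawing a Gaussian $A$. A $p\times N$ standard Gaussian matrix with $p\ge Cs\log(eN/s)$ has $t$-NSP$(N,s,1/4)$ with probability at least $1-2e^{-cp}$ [6, Chapter 9]. Apply this with $s=13L$ to $P_{K\setminus S}A_{K^c\cup S}$ and the set $S\cup(F\setminus K)$, and take a union bound over $S$. Then (15) holds with probability at least $1-2e^{-c(m-k)}$ once $m-k\ge CL\log(en/L)$; compare [10].

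A given set of size $d$ can be projected out first. Taking $L=\|\bar x_T\|_0$ then recovers the count in (2), up to constants. The square-root term in (3) is thus the cost of uniformity.

## 4 Necessary Number of Measurements

We construct a null vector with a prescribed profile on $2r+2$ coordinates and few other nonzeros. The first step is a second moment argument over blocks of columns, as used for sparse regression codes in [15]. The second step uses Gaussian hypercontractivity [12] in the following form. If $y,y'$ are jointly Gaussian standard vectors with $\mathbb E\,y'y^\top=\rho\,\mathrm{Id}$, where $0\le\rho\le1$, and $G$ has Gaussian measure $\mu$, then
$$\mathbb P(y\in G,\ y'\in G)\le\mu^{2/(1+\rho)}\le\mu^{2-2\rho}. \tag{16}$$

**Lemma 4.1.** *Let $k\le n/100$, $r\le k/30$, $r^3\le n^2$, and $m=k+r$. Let $A\in\mathbb R^{m\times n}$ be standard Gaussian. Fix a unit vector $v\in\mathbb R^R$, where $R=\{1,\dots,2r+2\}$, and put*
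$$\theta=(k/n)^{k/(48r)}.$$
*With probability tending to one as $r\to\infty$, uniformly in the other parameters, there are a set $J\subset R^c$ of size $k-r-1$ and a vector $\eta\in\mathcal N(A)$ supported on $J\cup R$ such that $\|\eta_R-v\|_2\le m^5\theta$.*

*Proof.* Assume that $m^5\theta<1$, since otherwise $\eta=0$ works. Put
$$u=\lceil\sqrt r\rceil,\qquad D=k-r-1-u,\qquad a=(m-D)/2.$$
For large $r$, we have $D\ge k/2$ and $2\le2a\le3r\le m/8$. In $R^c$, choose $D$ blocks of size $N=\lfloor n/(3k)\rfloor$ and $u$ further blocks of size $N'=\lfloor n/(3u)\rfloor$, all disjoint. Note that $N\ge n/(4k)\ge\max\{16,\sqrt{n/k}\}$.

*Step 1: many vectors lie close to a span of $D$ columns.* Let $I$ range over the $N^D$ sets containing one index from each of the first $D$ blocks. Let $y$ be an independent standard Gaussian vector. For almost every $A$, the variable $\delta_I=\|P_Iy\|_2^2/\|y\|_2^2$ has law $\mathrm{Beta}(a,D/2)$.

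Choose $\epsilon$ so that $\pi:=\mathbb P(\delta_I\le\epsilon)=N^{-D/4}$. The law of $\delta_I$ is stochastically smaller than $\mathrm{Beta}(a,1)$, so $\pi\ge\epsilon^a$. Consequently $\sqrt\epsilon\le\theta$, and in particular $\epsilon\le1/(8m)$. The count $Z(y)=\#\{I:\delta_I\le\epsilon\}$ satisfies $\mathbb E_yZ=N^D\pi$ for almost every $A$.

Suppose that $|I\cap I'|=j\le D/2$. Projecting out the common columns first shows that, over both $A$ and $y$, the pair $(\delta_I,\delta_{I'})$ has the law of $(XY,XY')$. Here $X,Y,Y'$ are independent, with
$$X\sim\mathrm{Beta}\big(\tfrac{m-j}2,\tfrac j2\big),\qquad Y,Y'\sim\mathrm{Beta}\big(a,\tfrac{D-j}2\big),$$
and $X=1$ if $j=0$. Integrating the Beta density gives a number $\kappa$, depending only on its parameters, such that
$$\kappa t^a(1-mt)\le\mathbb P(Y\le t)\le\kappa t^a\qquad\text{for all }t\ge0.$$
For $0\le s\le2a$, set
$$M(s)=\mathbb EX^{-s}=\frac{\Gamma(\frac{m-j}2-s)\,\Gamma(\frac m2)}{\Gamma(\frac{m-j}2)\,\Gamma(\frac m2-s)}.$$
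All arguments of $\Gamma$ here are at least $m/8$. Hence $M(a+1)\le4M(a)$, and
$$\pi\ge\kappa\epsilon^a\big(M(a)-m\epsilon M(a+1)\big)\ge\tfrac12\kappa\epsilon^aM(a).$$
Since $|(\log\Gamma)'''(t)|\le3/t^2$ for $t\ge1$, we also have $(\log M)''\le Cj/m^2$ on $[0,2a]$. Using $M(0)=1$, we obtain
$$\mathbb P(\delta_I\le\epsilon,\ \delta_{I'}\le\epsilon)\le\kappa^2\epsilon^{2a}M(2a)\le4\pi^2\frac{M(2a)}{M(a)^2}\le4\pi^2e^{Cr^2j/m^2}.$$

For a uniformly chosen pair $(I,I')$, the overlap $j$ is $\mathrm{Bin}(D,1/N)$. It exceeds $D/2$ with probability at most $2^DN^{-D/2}\le\pi$. For those pairs we bound the joint probability by $\pi$. Therefore
$$\frac{\mathbb E_{A,y}Z^2}{(N^D\pi)^2}\le1+4\Big(1+\frac{Cr^2}{m^2N}\Big)^D\le1+4e^{Cr^2/n}\le e^{Cu},$$
where the last step uses $r^3\le n^2$.

By Markov's inequality, with probability at least $1-e^{-u}$ over $A$, we have $\mathbb E_yZ^2\le e^{Cu}(\mathbb E_yZ)^2$. Cauchy–Schwarz then gives $\mathbb P_y(Z>0)\ge e^{-Cu}$. Since $\mathbb P(\|y\|_2>m)\le2^{m/2}e^{-m^2/4}$, the set
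$$G=\{y:Z(y)>0,\ \|y\|_2\le m\}$$
has Gaussian measure $\mu\ge e^{-Cu}$ for large $r$. It depends only on the first $D$ blocks, on which we now condition.

*Step 2: reaching $G$.* Put $\tau=1/m$. For each set $Q$ containing one index from each of the other $u$ blocks, define
$$y_Q=\frac{\tau A_Rv+\sum_{i\in Q}a_i}{\sqrt{\tau^2+u}}.$$
These vectors are standard Gaussian. If $|Q\cap Q'|=j$, their correlation is $(\tau^2+j)/(\tau^2+u)$. By (16), both lie in $G$ with probability at most $\mu^2e^{C(\tau^2+j)}$. Thus $W=\#\{Q:y_Q\in G\}$ satisfies
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le e^{C\tau^2}(1+C/N')^u\le\exp(C/m^2+Cr/n)\longrightarrow1.$$
With probability tending to one, some $y_Q$ therefore lies in $G$. Choose a set $I$ witnessing $Z(y_Q)>0$, and let $J=I\cup Q$. Then $|J|=k-r-1$ and
$$\|P_JA_Rv\|_2\le\tau^{-1}\sqrt{u+1}\,\|P_Iy_Q\|_2\le m^3\theta.$$

*Step 3: correction to a null vector.* The choice of $J$ uses only $A_Rv$ and the columns outside $R$. The restriction of $A_R$ to $v^\perp$ is independent of these. In orthonormal bases, $P_JA_R|_{v^\perp}$ is therefore a standard Gaussian square matrix of order $p=2r+1$.

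Each of its columns is within distance $t$ of the span of the others with probability at most $t$. Its least singular value is at least $p^{-1/2}$ times the least of these distances. That singular value is thus at least $m^{-2}$, except with probability $p^{3/2}m^{-2}\le m^{-1/2}$.

We can then solve $P_JA_R(v+g)=0$ with $\|g\|_2\le m^5\theta$. Set $\eta_R=v+g$, and choose $\eta_J$ so that $A\eta=0$. □

**Theorem 4.1.** *Let $k\le n/100$, $1\le L\le k^{1/3}$, and*
$$m\le k+\tfrac1{30}\min\big\{k,\sqrt{kL\log(n/k)}\big\}.$$
*Let $A\in\mathbb R^{m\times n}$ be standard Gaussian. With probability tending to one as $k\to\infty$, there are distinct $k$-sparse vectors $x,x'$ of half-life $L$ with $Ax=Ax'$.*

*Proof.* Deleting rows preserves $Ax=Ax'$, so we may take $m=k+r$ with $r$ as large as allowed. Then $r\to\infty$ and $r\le k^{2/3}\sqrt{\log(n/k)}\le n^{2/3}$, so Lemma 4.1 applies. With $H=\sqrt{k\log(n/k)/L}\ge k^{1/3}$, we have
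$$r/L\le H/30,\qquad\theta\le e^{-5H/8}.$$

Split $R$ into halves $R_1$ and $R_2$. On each half, give $v$ the entries $\zeta4^{-i/L}$, $0\le i\le r$, where $\zeta\ge1/m$ normalizes $v$. The smallest entry is at least $4^{-H/30}/m$, which exceeds $4m^5\theta$ for large $k$. The vector from Lemma 4.1 thus satisfies $\frac34v_i\le\eta_i\le\frac54v_i$ on $R$. On each half, its sorted entries are multiplied by at most $5/12$ over every $L$ positions.

Let $z$ be supported on $J$, with entries $4t,4^2t,\dots,4^{|J|}t$. Set
$$x=z+\eta_J+\eta_{R_1},\qquad x'=z-\eta_{R_2}.$$
Both vectors are $k$-sparse, and $x-x'=\eta\ne0$. For large $t$, each of their entries on $J$ is at least twice the next smaller entry. Both therefore satisfy $y^*_{j+L}\le y_j^*/2$ for all $j$. □

Theorems 3.1 and 4.1 give (4). Lemma 4.1 has two further consequences in its parameter range. Take $v=e_1$ and suppose that $\delta:=m^6\theta<1/2$, so that $\|\eta_R-e_1\|_1\le\delta$. This covers $r\asymp\sqrt{kL\log(n/k)}$ when $L$ is fixed, $n$ is polynomial in $k$, and $k$ is large.

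First, $t$-NSP$(n-k,1,\gamma)$ fails for every $\gamma\le1$: take $T\subset J^c$ containing the index $1$. Theorem 3.1 thus holds for matrices that do not have the $t$-NSP, which is the reason for the guard.

Second, a large amplification factor in (10) is unavoidable. For $z$ as above, $x=z+\eta_J+\eta_1e_1$ is $k$-sparse with half-life $L$. The vector $x-\eta$ has the same measurements and lies within $\ell_1$ distance $\delta$ of $z$. Any decoder obeying (10) for $I_0=\emptyset$, with some other amplification factor, returns $x$ on these measurements. Its factor is therefore at least
$$\frac{\|\eta\|_1}{\delta}\ge\frac{(n/k)^{k/(48r)}}{2m^6}.$$

## 5 Concluding Remarks

With one Gaussian matrix, guarded ISD recovers all $k$-sparse signals of half-life $L$ from $k+o(k)$ measurements whenever $L^2\log n=o(k)$. In the range (4), the excess over $k$ is optimal up to a constant factor.

Several questions remain. We have not determined that constant, and the lower bound is specific to Gaussian matrices. The term $L^2\log n$ comes from the verifiable test in Definition 2. Because of it, Theorem 3.1 gives no gain when $L$ is comparable to $k$, as it is for sparse signals with i.i.d. Gaussian nonzeros. We do not know how far a better polynomial-time test could reduce this term.
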